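# A Corrected T-Rex Selector Controls the FDR with Finitely Many Experiments and Fully Data-Driven Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse index tracking calls for control of the false discovery rate (FDR) among strongly correlated stocks. Machkour, Palomar, and Muma stated such a guarantee for the T-Rex selector with nearest neighbors penalization. Their theorem needs infinitely many random experiments, treats three of the four calibrated parameters as fixed, and inherits three distributional assumptions. We correct their estimator of the number of false discoveries and prove FDR control for any finite number of experiments. All parameters, and the selected set itself, may be chosen from the data. The proof needs a single urn condition. A nearest neighbors projection enforces this condition exactly in Gaussian graphical models with known overlapping neighborhoods and unknown covariance, in any dimension. The correction for calibration has optimal order. We also show that the uncorrected estimator can fail even for independent null variables.

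## I. Introduction

A sparse tracking portfolio follows an index with few stocks and thereby saves transaction costs. Machkour, Palomar, and Muma [1] let a target FDR $\alpha$ determine its size. Their method builds on the T-Rex selector [2], [3], in which stocks compete with $L$ random dummies in $K$ experiments, each stopped after $T$ dummies have entered. The votes of a stock are penalized within a correlation neighborhood of level $\rho$ and compared with a threshold $v$. Theorem 1 of [1] asserts that the FDR is then at most $\alpha$.

The existing theory leaves three gaps:

1. It requires $K\to\infty$.
2. Only $v$ is data-dependent in the proof, although the algorithm also calibrates $\rho$, $T$, and $L$.
3. The last step of the proof invokes [2, Theorem 1], which assumes an urn model for the null variables, a stochastic bound on the number of selected nulls, and an identity for the estimator. These are not proved for correlated variables.

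Later work does not close these gaps. Virtual dummies [4] inherit the guarantee of [2]. Dependence-adaptive dummies [5] are validated empirically, with finite-sample guarantees left as future work.

We address all three by

1. proving FDR control for every $K\ge1$ and data-driven $(v,\rho)$ under the urn model alone (Theorem 1),
2. proving, as our main result, control simultaneously over all sets and all $(T,L,K)$, in expectation and with high probability (Theorem 2), and
3. making the urn model hold exactly for overlapping groups of arbitrarily strongly correlated variables (Theorem 3).

Several ingredients come from other work. Averaged selection indicators underlie stability selection [6] and derandomized knockoffs [7]. Exponential martingale bounds along one selection path are due to Katsevich and Ramdas [8], and expected suprema of error ratios appear in [9]. Related simultaneous bounds are given in [10]–[12]. Conditioning on neighbors and coloring the graph are ideas of Huang and Janson [13], whose conditional knockoffs control the FDR in the same graphical model. Their guarantee concerns the single output of the knockoff filter. Ours covers all sets at once, for votes pooled over dependent paths.

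*Organization*: Section II recalls the selector of [1]. Section III contains the proposed method and its guarantees. Section IV treats counterexamples, optimality, and power.

## II. The Nearest Neighbors T-Rex Selector

Let $\boldsymbol X=[\boldsymbol x_1\cdots\boldsymbol x_p]\in\mathbb R^{n\times p}$ hold the stock returns and $\boldsymbol y\in\mathbb R^n$ the index returns. Variables outside the active set $\mathcal A$ are null. Write $p_1=|\mathcal A|$ and $V(\mathcal S)=|\mathcal S\setminus\mathcal A|$. A selected set $\widehat{\mathcal A}$ has

$$\mathrm{FDR}=\mathbb E\frac{V(\widehat{\mathcal A})}{\max\{1,|\widehat{\mathcal A}|\}},\qquad \mathrm{TPR}=\mathbb E\frac{|\widehat{\mathcal A}\cap\mathcal A|}{\max\{1,p_1\}}.$$

Sample correlations are taken to be cosines of angles.

A *forward selector* orders the columns of a matrix given a response and is equivariant under column permutations. Ties, and columns that never enter, are ordered at random. Examples are LARS, the Lasso ordered by first entry, and *marginal ranking* by absolute correlation with $\boldsymbol y$.

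Experiment $k$ appends $L$ independent $\mathcal N(\boldsymbol 0,\boldsymbol I_n)$ dummies to $\boldsymbol X$. It records the set $\mathcal C_{k,L}(T)$ of variables that precede the $T$th dummy. The relative occurrences and groups are

$$\Phi_{T,L}(j)=\frac1K\sum_{k=1}^K\mathbb 1\{j\in\mathcal C_{k,L}(T)\},\qquad \mathrm{Gr}(j,\rho)=\{j'\ne j:|\mathrm{corr}(\boldsymbol x_j,\boldsymbol x_{j'})|\ge\rho\}.$$

Let $\gamma_j$ be the minimum of $|\Phi_{T,L}(j)-\Phi_{T,L}(j')|$ over $j'\in\mathrm{Gr}(j,\rho)$, with $\gamma_j=0$ for an empty group. For $v\in[0.5,1)$, put

$$\Phi^{\rm NN}_{T,L}(j,\rho)=\frac{\Phi_{T,L}(j)}{2-\gamma_j},\qquad \widehat{\mathcal A}(v,\rho)=\{j:\Phi^{\rm NN}_{T,L}(j,\rho)>v\}.$$

In [1], the number of selected nulls is estimated by

$$\widehat V_0=\sum_{j\in\widehat{\mathcal A}(v,\rho)}\big(1-\Phi^{\rm NN}_{T,L}(j,\rho)\big)+\sum_{t=1}^T\frac{p-\sum_q\Phi^{\rm NN}_{t,L}(q,\rho)}{L-t+1}\cdot\frac{\sum_{j\in\widehat{\mathcal A}(v,\rho)}\Delta_t(j)}{\sum_{j\in\widehat{\mathcal A}(0.5,\rho)}\Delta_t(j)},\tag{1}$$

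where $\Delta_t(j)=\Phi^{\rm NN}_{t,L}(j,\rho)-\Phi^{\rm NN}_{t-1,L}(j,\rho)$ and $\Phi^{\rm NN}_{0,L}=0$. The selector takes the smallest $v$ with $\widehat V_0\le\alpha\max\{1,|\widehat{\mathcal A}(v,\rho)|\}$. Theorem 1 of [1] states that $\mathrm{FDR}\le\alpha$ as $K\to\infty$, provided that the second term of (1) is positive.

## III. Proposed: FDR Control After Calibration

We first prove FDR control under an urn condition. We then establish this condition in a model for stock returns and state the tracking algorithm.

### A. Block Design and FDR Control

Fix a partition of the variables into nonempty blocks $\mathcal I_1,\dots,\mathcal I_B$. Each experiment draws $L$ dummies and runs the forward selector once per block, on the columns of that block and the dummies. The columns may first be transformed, as in Section III-B. The set $\mathcal C_{k,L}(T)$ collects the variables that precede the $T$th dummy in their own run. For each $L$, the experiments are i.i.d. given the data. Section II is the case $B=1$ with untransformed columns.

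**Condition (U).** *In each run, the relative order of the null variables and the dummies is uniformly distributed.*

This is the urn model of [2, Corollary 1]. It refers to the joint randomness of data and dummies, and it permits any dependence between blocks. By symmetry, it holds for the original experiments if the null columns are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol I_n)$ and independent of $(\boldsymbol X_{\mathcal A},\boldsymbol y)$.

Suppressing some arguments, define

$$D(\mathcal S)=\sum_{j\in\mathcal S}\big(1-\Phi_{T,L}(j)\big),\qquad N(T)=\sum_{j\notin\mathcal A}\Phi_{T,L}(j).$$

Under (U), a null precedes the $T$th dummy with probability $T/(L+1)$. Writing $1=(1-\Phi)+\Phi$ for each null in $\mathcal S$, we therefore have

$$V(\mathcal S)\le D(\mathcal S)+N(T)\quad\text{for all }\mathcal S,\qquad \mathbb E N(T)\le\frac{pT}{L+1}.\tag{2}$$

Our first estimator changes only the second term of (1):

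$$\widehat V_1(v,\rho)=\sum_{j\in\widehat{\mathcal A}(v,\rho)}\big(1-\Phi^{\rm NN}_{T,L}(j,\rho)\big)+c_0\frac{pT}{L+1},\qquad c_0=\frac3{4\sqrt6-7}<1.073.$$

**Theorem 1** (Finitely many experiments). *Assume (U), and fix $K\ge1$ and $1\le T\le L$. Then*

$$\mathbb E\sup_{v,\rho}\frac{V(\widehat{\mathcal A}(v,\rho))}{\widehat V_1(v,\rho)}\le1.$$

*Hence every rule that returns either the empty set or a set $\widehat{\mathcal A}(v,\rho)$ with $\widehat V_1(v,\rho)\le\alpha|\widehat{\mathcal A}(v,\rho)|$ has $\mathrm{FDR}\le\alpha$.*

*Proof.* Let $j\in\widehat{\mathcal A}(v,\rho)$ and $\phi=\Phi_{T,L}(j)$. Since $\phi>1/2$, we have $\gamma_j\le\phi$, so $1/2<\Phi^{\rm NN}_{T,L}(j,\rho)\le\phi/(2-\phi)$. It follows that $\phi>2/3$ and

$$1-\Phi^{\rm NN}_{T,L}(j,\rho)\ge\frac{2(1-\phi)}{2-\phi}\ge\frac32(1-\phi).$$

Let $W\le N(T)$ be the sum of $\Phi_{T,L}$ over the $V$ selected nulls, and let $m=c_0pT/(L+1)$. Then $W\le V\le3W/2$ and

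$$\frac V{\widehat V_1}\le\frac V{\frac32(V-W)+m}.$$

The right side is monotone in $V$, so it is largest at $V=W$ or at $V=3W/2$. With $x=W/m$, this gives

$$\frac V{\widehat V_1}\le\max\Big\{x,\frac{6x}{4+3x}\Big\}\le x+\frac{10-4\sqrt6}3.$$

For the last step, put $z=4+3x$ and note that $6x/z-x=10/3-(8/z+z/3)$ and $8/z+z/3\ge4\sqrt6/3$.

Since $x\le N(T)/m$ for all $(v,\rho)$, (2) bounds the expected supremum by $1/c_0+(10-4\sqrt6)/3=1$. Finally, a nonempty output satisfies $V/|\widehat{\mathcal A}|\le\alpha V/\widehat V_1$. ∎

The same proof covers the unpenalized sets $\{j:\Phi_{T,L}(j)>v\}$, with the estimator $D+\frac{1+\sqrt2}2\,pT/(L+1)$. In that case $W\le V\le2W$, and $\max\{x,2x/(1+x)\}\le x+3-2\sqrt2$.

To calibrate the remaining parameters, fix a tolerance $\eta>0$ and a finite set $\mathcal L$ of admissible values of $L$. Define

$$\widehat V_2(\mathcal S;T,L,K)=(1+\eta)\Big(D(\mathcal S)+\frac{pT}L+\frac{\ell\kappa_L}\eta\Big),\qquad \kappa_L=\frac B2+\frac pL,\qquad \ell=2+\log(2|\mathcal L|).\tag{3}$$

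**Theorem 2** (Simultaneous FDR control). *Assume (U). Let $(\mathcal S,T,L,K)$ range over all $\mathcal S\subseteq\{1,\dots,p\}$, $L\in\mathcal L$, $1\le T\le L$, and $K\ge1$.*

*(i) We have*

$$\mathbb E\sup_{\mathcal S,T,L,K}\frac{V(\mathcal S)}{\widehat V_2(\mathcal S;T,L,K)}\le1.$$

*Hence $\mathrm{FDR}\le\alpha$ for every data-dependent choice of $(\mathcal S,T,L,K)$ such that $\mathcal S=\varnothing$ or $\widehat V_2\le\alpha|\mathcal S|$. This includes $\mathcal S=\widehat{\mathcal A}(v,\rho)$ with calibrated $v$ and $\rho$.*

*(ii) Let $\delta\in(0,1)$ and $\ell_T=\log(2e|\mathcal L|T(T+1)/\delta)$. With probability at least $1-\delta$, for all $(\mathcal S,T,L,K)$,*

$$V(\mathcal S)\le D(\mathcal S)+\Big(\sqrt{pT/L}+\sqrt{\kappa_L\ell_T}\Big)^2.$$

*Proof.* We first show that, for fixed $L$ and $s,z>0$,

$$\mathbb P\Big(\exists K,T:\ N(T)>(1+s)\Big(\frac{pT}L+\frac{z\kappa_L}s\Big)\Big)\le2e^{1-z}.\tag{4}$$

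*Step 1: one run.* Consider a block $b$ of size $m$, and put

$$\lambda=\frac mL,\qquad \omega_b=\frac12+\lambda,\qquad h=\frac s{\omega_b},\qquad \theta=\frac h{1+s}\in(0,2).$$

For an arrangement of nulls and $L$ dummies in which $n_t$ nulls precede the $t$th dummy, let

$$\xi=\max_{1\le t\le L}(\theta n_t-h\lambda t).$$

We claim that (U) implies

$$\mathbb P(\xi>x)\le2e^{-x}\quad\text{for all real }x.\tag{5}$$

Compare with an infinite i.i.d. sequence whose letters are "null" with probability $m/(m+L)$ and "dummy" otherwise. Define $n_t^*$ and $\xi^*$ for this sequence in the same way. The increments of $n_t^*$ are i.i.d. geometric with mean $\lambda$. Comparing power series and using $1+s=1+h/2+h\lambda$, we get

$$e^\theta-1\le\frac\theta{1-\theta/2}=\frac h{1+h\lambda}.$$

Consequently,

$$\mathbb Ee^{\theta n_1^*}=\frac1{1-\lambda(e^\theta-1)}\le1+h\lambda\le e^{h\lambda}.$$

Thus $\exp(\theta n_t^*-h\lambda t)$ is a nonnegative supermartingale starting at one. Ville's inequality gives $\mathbb P(\xi^*>x)\le e^{-x}$.

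Let $q(i)$ be the probability that $\xi>x$ in a uniform arrangement of $i$ nulls and $L$ dummies, with $\theta,h,\lambda$ held fixed. Deleting a randomly chosen null preserves uniformity and cannot increase $\xi$. Hence $q$ is nondecreasing. Given $n^*_{L+1}=i$, the first $i+L$ letters form a uniform arrangement, so

$$e^{-x}\ge\mathbb E\,q(n^*_{L+1})\ge q(m)\,\mathbb P(n^*_{L+1}\ge m).$$

The last event says that at least $m$ of the first $m+L$ letters are null. A binomial variable with integer mean has that mean as its median [14], so this event has probability at least $1/2$. The block contains at most $m$ nulls, and (5) follows.

*Step 2: all blocks and experiments.* Let $\xi_{k,b}$ be the value of $\xi$ for block $b$ in experiment $k$. Since $\sum_b\omega_b=\kappa_L$, the variable $\xi_k=\sum_b\omega_b\xi_{k,b}/\kappa_L$ is a convex combination. In each run, $n_T\le(1+s)(\lambda T+\omega_b\xi_{k,b}/s)$. Summing over blocks and averaging over experiments yields

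$$N(T)\le(1+s)\Big(\frac{pT}L+\frac{\kappa_L}s\cdot\frac1K\sum_{k=1}^K\xi_k\Big).$$

Put $Y_k=(\xi_k-z+1)_+$. The event in (4) forces $K^{-1}\sum_{k\le K}Y_k>1$ for some $K$. By convexity and (5),

$$\mathbb EY_1\le\int_{z-1}^\infty2e^{-x}\,dx=2e^{1-z}.$$

The $Y_k$ are exchangeable, so their running means form a nonnegative backward martingale. Doob's maximal inequality now gives (4). This last step is the exchangeable Markov inequality of [15].

*Step 3: conclusion.* Let $Z$ be $(1+\eta)$ times the supremum in (i). If $Z>1+s$, then (2) and $D\ge0$ show that the event in (4) occurs for some $L\in\mathcal L$ with $z=s\ell/\eta$. Since $2|\mathcal L|=e^{\ell-2}$,

$$\mathbb EZ\le1+\int_0^\infty\min\{1,e^{\ell-1-s\ell/\eta}\}\,ds=1+\eta.$$

This proves the expectation bound in (i), and FDR control follows as in Theorem 1.

For (ii), apply (4) to each pair $(T,L)$ with $z=\ell_T$ and $s=\sqrt{\kappa_L\ell_TL/(pT)}$, and use (2). The failure probabilities $\delta/(|\mathcal L|T(T+1))$ sum to at most $\delta$. ∎

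### B. Stock Returns Model with Overlapping Groups

Let $\boldsymbol F\in\mathbb R^{n\times r}$, $r\ge0$, contain observed factors, possibly including an intercept. We assume the following.

- **(M1)** Given $\boldsymbol F$, the rows of $\boldsymbol X-\boldsymbol F\boldsymbol\Gamma$ are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol\Theta^{-1})$. The loadings $\boldsymbol\Gamma$ and the positive definite matrix $\boldsymbol\Theta$ are unknown.
- **(M2)** Given $(\boldsymbol X_{\mathcal A},\boldsymbol F)$, the response is independent of the null columns.
- **(M3)** A fixed undirected graph, with neighborhoods $G(j)$ of size at most $d<n-r$, contains every pair $j\ne j'$ with $\Theta_{jj'}\ne0$.

Condition (M2) holds in the model $\boldsymbol y=\boldsymbol X\boldsymbol w+\boldsymbol\epsilon$ of [1], with $\mathcal A$ the support of $\boldsymbol w$, for any noise independent of $(\boldsymbol X,\boldsymbol F)$. The neighborhoods may overlap freely. Neither $p$ nor the strength of the correlations is restricted.

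Choose the blocks so that no block contains two neighbors. Greedy coloring achieves this with $B\le d+1$. Let $\boldsymbol P_j$ be the orthogonal projector onto the column span of $[\boldsymbol F\ \boldsymbol X_{G(j)}]$, and let $\boldsymbol Q_j=\boldsymbol I_n-\boldsymbol P_j$. In each experiment, draw independent $\boldsymbol g_j\sim\mathcal N(\boldsymbol 0,\boldsymbol I_n)$ and replace $\boldsymbol x_j$ by

$$\boldsymbol u_j=\boldsymbol P_j\boldsymbol g_j+\|\boldsymbol Q_j\boldsymbol g_j\|\frac{\boldsymbol Q_j\boldsymbol x_j}{\|\boldsymbol Q_j\boldsymbol x_j\|}.\tag{6}$$

**Theorem 3** (Overlapping groups). *Under (M1)–(M3), the block experiments with the columns (6) satisfy (U) for every forward selector. Theorems 1 and 2 therefore apply.*

*Proof.* Fix a block and let $\mathcal J$ be its set of nulls. Condition on $\boldsymbol F$, $\boldsymbol y$, and all $\boldsymbol x_i,\boldsymbol g_i$ with $i\notin\mathcal J$. The block contains no two neighbors. This conditioning therefore fixes $\boldsymbol P_j$ for all its members and $\boldsymbol u_j$ for its active members.

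By (M2), the conditional law of $\boldsymbol X_{\mathcal J}$ is its law given $(\boldsymbol F,\boldsymbol X_{\mathcal J^c})$. Its rows are independent Gaussians with precision matrix $\boldsymbol\Theta_{\mathcal J\mathcal J}$, which is diagonal. With $\boldsymbol\Gamma_j$ denoting column $j$ of $\boldsymbol\Gamma$, the conditional mean of $\boldsymbol x_j$ is

$$\boldsymbol F\boldsymbol\Gamma_j-\Theta_{jj}^{-1}\sum_{i\in G(j)}\Theta_{ji}(\boldsymbol x_i-\boldsymbol F\boldsymbol\Gamma_i),$$

which $\boldsymbol Q_j$ annihilates. The vectors $\boldsymbol Q_j\boldsymbol x_j$, $j\in\mathcal J$, are thus independent with laws $\mathcal N(\boldsymbol 0,\boldsymbol Q_j/\Theta_{jj})$. Their directions are uniform in the ranges of the $\boldsymbol Q_j$.

The direction of $\boldsymbol Q_j\boldsymbol g_j$ has the same uniform law and is independent of $(\boldsymbol P_j\boldsymbol g_j,\|\boldsymbol Q_j\boldsymbol g_j\|)$. Hence $(\boldsymbol u_j)_{j\in\mathcal J}$ has the conditional law of $(\boldsymbol g_j)_{j\in\mathcal J}$. Null columns and dummies are therefore i.i.d. given all other inputs of the run, and equivariance gives (U). ∎

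The proof also allows each block to use any response computed from $\boldsymbol y$, $\boldsymbol F$, and the columns outside the block. One example is a regression residual, as in the distillation of [16].

The graph may be estimated from an independent earlier window, for instance by thresholding correlations. If the estimate violates (M3) with probability at most $\delta$, conditioning on that window gives $\mathrm{FDR}\le\alpha+\delta$. The groups $\mathrm{Gr}(j,\rho)$ used for penalization may always come from the current window.

### C. Algorithm: Calibrated Index Tracking

**Algorithm 1** (one training period).

1. **Input:** $\alpha$, $\eta$, $\mathcal L$, the graph, and $\boldsymbol X,\boldsymbol y,\boldsymbol F$.
2. **Color** the graph and run the block experiments with the columns (6). More experiments may be added after inspecting the votes.
3. **Form** candidate sets, such as $\widehat{\mathcal A}(v,\rho)$ or $\{j:\Phi_{T,L}(j)>v\}$. Call $\mathcal S$ feasible if $\widehat V_2\le\alpha|\mathcal S|$.
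4. **Choose** any feasible set, for example the largest one or the one with the smallest tracking error. Select no stock if none exists.
5. **Output:** the chosen set, with weights from the long-only, fully invested quadratic program of [1].

Under (M1)–(M3), the chosen set has $\mathrm{FDR}\le\alpha$. Theorem 2(ii) also applies to the subset of stocks that receive positive weight. A feasible set has more than $(1+\eta)\ell\kappa_L/(\eta\alpha)$ elements. For smaller portfolios one should fix $(T,L)$ and use Theorem 1, which has no such offset.

## IV. Necessity, Optimality, and Power

### A. Failure of the Uncorrected Selector

Part (a) below shows that Theorem 1 of [1] is false without the assumptions it inherits. Part (b) shows that (U) alone does not validate (1), so the estimator must change. Neither part concerns the statement with all assumptions of [2] imposed.

**Proposition 1.** *Let $\alpha\in(0,1)$, and consider the selector of Section II with $T=1$ and $K\to\infty$.*

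*(a) With LARS and $\rho=0.7$, there is a Gaussian model with $p=4$ in which the FDR is arbitrarily close to one for suitable $L$ and $n$.*

*(b) With marginal ranking and any $\delta>0$, there are a model with i.i.d. Gaussian nulls satisfying (U) and parameters $(\rho,L)$ such that $\mathrm{FDR}\ge1-13\alpha/6-\delta$.*

For $\alpha=0.1$, the bound in (b) can exceed $0.78$.

*Proof.* In the limit, $\Phi(j)$ is the probability, given the data, that $j$ precedes all dummies. The estimates below have slack, so they also hold for all sufficiently large $K$. For $T=1$, the second term of (1) is positive whenever the selected set is nonempty.

(a) Take independent standard Gaussian vectors $\boldsymbol x_1,\boldsymbol x_2,\boldsymbol z_3,\boldsymbol z_4,\boldsymbol\epsilon$, and set

$$\boldsymbol x_3=0.8\,\frac{\boldsymbol x_1+\boldsymbol x_2}{\sqrt2}+0.6\boldsymbol z_3,\qquad \boldsymbol x_4=0.8\boldsymbol x_3+0.6\boldsymbol z_4,\qquad \boldsymbol y=\frac{\boldsymbol x_1+\boldsymbol x_2}2+\boldsymbol\epsilon.$$

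Fix $L$ and let $n\to\infty$. With probability tending to one, $\{3,4\}$ is the only pair of neighbors. The active variables 1 and 2 then have $\Phi^{\rm NN}\le1/2$ and are not selected. Variable 3 has the largest population correlation with $\boldsymbol y$, so it enters first with probability tending to one, and $\Phi(3)\to1$ in probability.

Run LARS without dummies, and let $\boldsymbol e$ be the normalized residual when variable 4 enters after variable 3. It lies in the span of $\boldsymbol y,\boldsymbol x_1,\boldsymbol x_2,\boldsymbol x_3$, which is independent of $\boldsymbol z_4$. The projection of $\boldsymbol z_4$ onto this span has a length $\chi$ with $\chi^2\sim\chi^2_4$. At entry, variables 3 and 4 have the same absolute correlation $c$ with $\boldsymbol e$. Hence

$$c\|\boldsymbol x_4\|\le0.8\,c\|\boldsymbol x_3\|+0.6\chi,\qquad\text{so}\qquad \sqrt n\,c\le(3+o_P(1))\chi.$$

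The augmented path agrees with this path until a dummy enters. Variable 4 can therefore precede all dummies only if each dummy has absolute correlation at most $c$ with $\boldsymbol e$. With independent standard normal $Z_l$,

$$\limsup_{n\to\infty}\mathbb E\Phi(4)\le\mathbb P\Big(\max_{l\le L}|Z_l|\le3\chi\Big),$$

which tends to zero as $L\to\infty$.

Choose $L$ large and then $n$ large. With probability arbitrarily close to one, $\widehat{\mathcal A}(0.5,\rho)=\{3\}$ and $\widehat V_0\le1-\Phi^{\rm NN}(3)+4/L<\alpha$. The output is then a single null variable.

(b) Fix a positive integer $\lambda$, an integer $p_1>4\lambda/\alpha$, and $\rho\in(1/p_1,1/\sqrt{p_1})$. Let the active columns be orthonormal, and let $\boldsymbol y$ be their average. Let $q_n(c)$ be the probability that a standard Gaussian vector has absolute correlation above $c$ with a fixed vector. For fixed $c\in(0,1)$, $q_n(c)=(1-c^2)^{n/2+o(n)}$. Marginal ranking gives

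$$\Phi(j)=\big(1-q_n(|\mathrm{corr}(\boldsymbol x_j,\boldsymbol y)|)\big)^L.$$

Let $n\to\infty$, and choose $L=L_n$ so that $\Phi(j)\to0.7$ for the active variables. Add $\lambda L$ independent Gaussian nulls. Their values $\Phi(j)^{1/L}$ are i.i.d. uniform. For $\tau\in(0,1)$, the number of nulls with $\Phi(j)>\tau$ thus has bounded mean and is asymptotically Poisson with mean $\lambda\log(1/\tau)$.

Fix a small $\tau$, and call a variable *high* if $\Phi(j)>\tau$. The product $Lq_n(c)$ tends to infinity for $c<p_1^{-1/2}$ and to zero for $c>p_1^{-1/2}$. All high variables therefore have absolute correlation $p_1^{-1/2}+o_P(1)$ with $\boldsymbol y$. Given these correlations, the components of the nulls orthogonal to $\boldsymbol y$ have independent uniform directions. Any two high variables thus have absolute correlation at most $1/p_1+o_P(1)$. With probability tending to one, no two of them are neighbors.

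On the other hand, $Lq_n(\rho)\to\infty$, so every high variable has a neighbor with probability tending to one. Then $\Phi(j)-\tau\le\gamma_j\le\Phi(j)$ for all high $j$. Since $\tau$ is arbitrary,

$$\Phi^{\rm NN}(j)=\frac{\Phi(j)}{2-\Phi(j)}+o_P(1)\quad\text{uniformly in }j.$$

For active variables the limit is $7/13>1/2$. The denominator of the last fraction in (1) is therefore at least $p_1/2$.

With probability tending to $1-(1-\alpha/4)^\lambda$, some null has $\Phi(j)>1-\alpha/4$. The set at $v=1-\alpha/2$ is then nonempty, and

$$\frac{\widehat V_0}{|\widehat{\mathcal A}(v,\rho)|}\le\frac\alpha2+\frac{2p}{Lp_1}<\alpha$$

for large $n$. The output is thus nonempty and satisfies $\widehat V_0\le\alpha|\widehat{\mathcal A}|$. Each selected active variable contributes $6/13+o_P(1)$ to $\widehat V_0$, so the active fraction is at most $13\alpha/6+o_P(1)$. Taking $\lambda$ large proves (b). ∎

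### B. The Price of Simultaneous Control

For a single $L$ and $\eta\to0$, the offset $\ell\kappa_L/\eta$ in (3) is optimal up to the factor $2\ell<5.4$.

**Proposition 2.** *Fix $B$ and a rational $\lambda>0$. Suppose that the expectation bound in Theorem 2(i) holds for all problems satisfying (U) with $B$ blocks, $\mathcal L=\{L\}$, and $p/L=\lambda$, when the offset is replaced by $a(\eta)\ge0$. Then*

$$\liminf_{\eta\to0}\ \eta\,a(\eta)\ge\frac{B+\lambda}2\ge\frac{\kappa_L}2.$$

*Proof.* Use marginal ranking on $B$ identical blocks of i.i.d. Gaussian null columns. Take $K=1$ and $\mathcal S=\mathcal C_{1,L}(t)$, so that $D(\mathcal S)=0$.

As $p\to\infty$, each fixed initial segment of the counts $V(\mathcal C_{1,L}(t))$ converges in law to that of a random walk $S_t$. Its steps are $B$ times a geometric variable of mean $\lambda/B$, so they have mean $\lambda$ and variance $\lambda(B+\lambda)$. Fatou's lemma and monotone convergence give

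$$1+\eta\ge\mathbb EZ_{a(\eta)},\qquad Z_a=\sup_{t\ge1}\frac{S_t}{\lambda t+a}.$$

The law of large numbers gives $Z_a\ge1$. Since $S_1$ is unbounded, $\mathbb EZ_a>1$ for each $a$. As $Z_a$ is nonincreasing in $a$, it follows that $a(\eta)\to\infty$.

For $x>0$, the event $Z_a>1+x/a$ says that $S_t-\lambda t>a+x+x\lambda t/a$ for some $t$. Apply Donsker's theorem with $t=a^2\tau$, and then the line-crossing formula for a Brownian motion $W$:

$$\liminf_{a\to\infty}\mathbb P(Z_a>1+x/a)\ge\mathbb P\big(\exists\tau:\sqrt{\lambda(B+\lambda)}\,W_\tau>1+x\lambda\tau\big)=e^{-2x/(B+\lambda)}.$$

Finally, $\eta a\ge\int_0^\infty\mathbb P(Z_a>1+x/a)\,dx$ at $a=a(\eta)$, and Fatou's lemma concludes the proof. ∎

### C. True Positive Rate

Despite the corrections, almost all relevant stocks are found above the threshold $2\log(p/p_1)$ known from independent Gaussian tests [17].

**Proposition 3.** *Assume (M1) and (M3) with $r=0$ and $B\le d+1$. Let $\boldsymbol y=\boldsymbol X\boldsymbol w+\boldsymbol\epsilon$, with i.i.d. centered Gaussian noise independent of $\boldsymbol X$, and put $\sigma_y^2=\mathrm{Var}(y_1)$. Fix $K$, $\eta$, $\alpha\in(0,1)$, and $\zeta>0$. Run Algorithm 1 with marginal ranking and $\mathcal L=\{p\}$, choosing the largest feasible set $\{j:\Phi_{T,p}(j)>v\}$. If $p_1\to\infty$, $p/p_1\to\infty$, $d=o(\min\{n,p_1\})$, and*

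$$\frac{n\,w_j^2}{\Theta_{jj}\,\sigma_y^2}\ge(2+\zeta)\log\frac p{p_1}\quad\text{for all }j\in\mathcal A,$$

*then $\mathrm{TPR}\to1$.*

*Proof.* Fix $j\in\mathcal A$ and let $\beta_j=w_j/(\sigma_y\sqrt{\Theta_{jj}})$. Gaussian conditioning gives $\boldsymbol x_j=\boldsymbol m_j+\boldsymbol z/\sqrt{\Theta_{jj}}$, where $\boldsymbol Q_j\boldsymbol m_j=\boldsymbol 0$ and $\boldsymbol z$ is standard Gaussian and independent of $(\boldsymbol X_{-j},\boldsymbol\epsilon)$. Hence

$$\boldsymbol y/\sigma_y=\beta_j\boldsymbol z+\boldsymbol y',$$

where $\boldsymbol y'$ is a function of $(\boldsymbol X_{-j},\boldsymbol\epsilon)$ with $\mathbb E\|\boldsymbol y'\|^2\le n$. Also $|\beta_j|\le1$, which forces $n\to\infty$.

Given $(\boldsymbol X_{-j},\boldsymbol\epsilon)$, the vector $\boldsymbol u_j$ is standard Gaussian, so $\boldsymbol u_j^\top\boldsymbol y'=O_P(\sqrt n)$. Since $d=o(n)$,

$$\boldsymbol u_j^\top\boldsymbol z=\boldsymbol g_j^\top\boldsymbol P_j\boldsymbol z+\|\boldsymbol Q_j\boldsymbol g_j\|\,\|\boldsymbol Q_j\boldsymbol z\|=n(1+o_P(1)).$$

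Moreover, $\|\boldsymbol u_j\|\|\boldsymbol y\|/\sigma_y=n(1+o_P(1))$. Therefore

$$\sqrt n\,|\mathrm{corr}(\boldsymbol u_j,\boldsymbol y)|\ge(1-o_P(1))\sqrt n\,|\beta_j|-O_P(1).$$

This exceeds $t_0=\sqrt{(2+\zeta/2)\log(p/p_1)}$ with a probability that tends to one uniformly in $j$. By the spherical cap bound [18, Lemma 2.2], a dummy exceeds $t_0$ with probability at most $2e^{-t_0^2/2}$. The expected number of such dummies is thus $o(p_1)$.

Fix $0<\delta<\alpha/(1+\eta)$ and put $T_\delta=\lceil\delta p_1\rceil$. Since $K$ is fixed, Markov's inequality shows that $\mathcal S_\delta=\{j:\Phi_{T_\delta,p}(j)=1\}$ misses only $o_P(p_1)$ active variables. This set is a candidate, with $v=1-1/(2K)$. It has $D=0$ and $\widehat V_2=(1+\eta)\delta p_1(1+o(1))$, so it is feasible with probability tending to one. The output therefore has at least $p_1-o_P(p_1)$ elements.

If the chosen $T$ is at least $T_\delta$, the output contains $\mathcal S_\delta$. Otherwise it contains at most $2N(T_\delta)$ nulls, because $v\ge1/2$, and $\mathbb EN(T_\delta)\le T_\delta$ by (2). Hence $\liminf\mathrm{TPR}\ge1-2\delta$. Let $\delta\to0$. ∎

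## V. Conclusion

With a corrected estimator, the nearest neighbors T-Rex selector controls the FDR for finitely many experiments and under arbitrary calibration over a fixed finite range of $L$. Its only assumption is an urn condition, which the projection (6) enforces exactly for overlapping Gaussian neighborhoods. That construction needs a graph that is known or estimated from independent data, and it does not cover unobserved factors shared by all stocks. The tracking error on market data has not been evaluated here.
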